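# Collusion beyond Zero-Determinant Alliances in Iterated Public Goods Games on Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Hao, Rong and Zhou found that zero-determinant (ZD) control of the iterated public goods game weakens as the group grows. We study the undiscounted game on overlapping groups of size $N$ with multiplication factor $r$, where each player uses one publicly observed action per round in all his groups. We ask how many colluders are needed per outsider whose individual payoff is pinned. (i) An alliance of ZD players needs at least $N/r-1$. So does every coalition, if all players belong to equally many groups. (ii) Minimized over populations and strategies, the number is asymptotic to $\sqrt{\pi N/2}/r$ when $r=o(\sqrt N)$ and each player divides one token among his groups. With one token per group and $1\ll r\ll\sqrt N$, it is asymptotic to $\pi N/(2r^2)$. For $\sqrt N\ll r\ll N$ it tends to $1$ in both models. Nonlinear memory-one strategies attain these values, and no amount of memory improves them. (iii) For individual extortion with mutual defection as the baseline, we find the infimum over populations exactly, and ZD alliances already achieve it.

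## I. Introduction

Repetition lets a player control the payoffs of others. Press and Dyson [1] showed that in the iterated Prisoner's Dilemma a zero-determinant (ZD) strategy can fix the opponent's payoff or extort him. Pan, Hao, Rong and Zhou [2] carried this to the $N$-player iterated public goods game (IPGG). There one ZD player can pin the total payoff of his opponents only if $r\le N/(N-2)$. They concluded that large groups restrain ZD players, argued that collusive ZD strategies generally do not exist, and asked what population structure would change.

Hilbe *et al.* [3] showed that ZD players gain power by forming alliances, and found how large an alliance must be to pin the outsiders' mean payoff in one group. Tan *et al.* [4] gave a linear-algebraic framework for joint control, including a three-player IPGG in which two players pin the third. The theory has been extended to discounted games [5] and applied on networks [6,7]. For one player and one constraint, Dimou and McAvoy [8] proved that a simple class of strategies is as powerful as arbitrary ones. These works do not determine how many players are needed to control many payoffs at once, or whether ZD strategies are the right tool for doing so.

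We find that they can be far from optimal. For fixed $r$ and one token per player, a ZD alliance needs order $N$ members per pinned outsider in every population. In suitable populations, nonlinear memory-one strategies need only order $\sqrt N$. We prove a lower bound for all strategies and all populations that matches this with the same leading constant. As $r$ grows, about one colluder per outsider becomes enough once $r\gg\sqrt N$, whereas a ZD alliance of that size needs $r$ to be about $N/2$ or more.

Several ingredients are known. Our pinning criterion is a case of Blackwell's approachability condition [9], and the strategies we use fall within the framework of Ref. [4]. Square-root bounds on total influence are familiar from Refs. [10,11]. The gap between exact and linear certificates of zonotope containment is studied in Refs. [12,13], and our random matrices follow the embeddings of Kashin and Schechtman [14,15]. The contribution here is the bounds on coalition size and the populations that attain them.

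## II. Collusive Strategies in Structured Populations

A *population* is a finite set of players together with a finite list of groups, each of size $N$. Fix $1<r<N$ and put

$$n=N-1,\qquad \lambda=\frac Nr-1 .$$

Let $h_j$ be the $0$–$1$ vector marking the groups of player $j$, and let $d_j=h_j\cdot h_j\ge1$ be their number. In each round $j$ cooperates ($x_j=1$) or defects ($x_j=0$) in all his groups, and everyone observes all actions. Each pot is multiplied by $r$ and shared equally within its group.

We treat both standard cost conventions [16]. In *model I*, each individual has one token, and a cooperator divides it equally among his groups. In *model G*, he has one token per group, and his payoff is averaged over his groups. In both models,

$$u^j(x)=1-x_j+\frac rN\sum_l w_{jl}x_l=1+\frac rN(Mx)_j, \tag{1}$$

where $M=W-(N/r)\mathbf I$ and the matrix $W$ has entries

$$w_{jl}=\frac{h_j\cdot h_l}{d_l}\ \ \text{(model I)},\qquad w_{jl}=\frac{h_j\cdot h_l}{d_j}\ \ \text{(model G)}. \tag{2}$$

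Thus $0\le w_{jl}\le1$, $w_{jj}=1$ and $M_{jj}=-\lambda$. The off-diagonal entries of $W$ sum to $n$ in each column in model I, and in each row in model G. With a single group, both models are the game of Ref. [2].

Let $S$ be a coalition of $k$ *colluders*, let $O$ be the set of all other players, and let $T\subseteq O$ be a set of $m\ge1$ *targets*. The coalition *pins* $T$ if it has a joint strategy under which each target's expected payoff, averaged over the first $t$ rounds, converges to a constant independent of the outsiders' behavior. Arbitrary memory and correlation are allowed.

We first show that pinning is possible if and only if

$$\|y^\top M_{TO}\|_1\le\|y^\top M_{TS}\|_1\qquad\text{for all }y\in\mathbb R^T, \tag{3}$$

where subscripts denote blocks of $M$.

Suppose that $T$ is pinned, and let the outsiders repeat a profile $b\in\{0,1\}^O$ forever. Along one subsequence of times, common to all $b$, the colluders' expected average actions converge to a vector $a(b)\in[0,1]^S$. By Eq. (1),

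$$M_{TS}\,a(b)+M_{TO}\,b\quad\text{does not depend on }b. \tag{4}$$

Given $y$, let $b$ mark the positive entries of $y^\top M_{TO}$. Comparing $b$ with $\mathbf 1-b$ gives

$$\|y^\top M_{TO}\|_1=y^\top M_{TS}\,[a(\mathbf 1-b)-a(b)]\le\|y^\top M_{TS}\|_1 .$$

Conversely, the two sides of (3) are the support functions of the symmetric convex sets $M_{TO}[-1,1]^O$ and $M_{TS}[-1,1]^S$. So (3) says that the second contains the first. For each $b$ we can then choose $p(b)\in[0,1]^S$ with

$$M_{TS}\,(2p(b)-\mathbf 1)=-M_{TO}\,(2b-\mathbf 1). \tag{5}$$

Let colluder $i$ cooperate, independently of the others, with probability $p_i(b)$ after the outsiders have played $b$. In every round $t$, the expectation of $M_{TS}x_S(t+1)+M_{TO}x_O(t)$ is then $\frac12(M\mathbf 1)_T$. Summing over rounds, as in Akin's lemma [17], pins target $j$ at

$$c_j=1+\frac r{2N}(M\mathbf 1)_j. \tag{6}$$

Hence independent memory-one strategies suffice whenever pinning is possible at all.

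A memory-one strategy $p_i(x)$ controls the column $\tilde p_i(x)=p_i(x)-x_i$ of the Press–Dyson determinant. As in Ref. [2], it is a *ZD strategy* if this column is a linear combination of the payoff vectors and $\mathbf 1$. We allow the zero combination and any first move. A *ZD alliance* is a coalition in which every member uses some ZD strategy.

Equation (5) asks for less. It is equivalent to

$$\sum_{i\in S}w_{ji}\,\tilde p_i=-\frac Nr\,(u^j-c_j\mathbf 1),\qquad j\in T .$$

Only these weighted sums of columns must be combinations of payoffs. The individual columns may contain nonlinear terms that cancel.

## III. Coalition Sizes in Iterated Public Goods Games

### A. Pinning Strategies

Let $\kappa_{\rm I}(N,r)$ and $\kappa_{\rm G}(N,r)$ be the infimum of $k/m$ over all populations, coalitions and pinned sets in the two models. Let $\kappa_{\rm ZD}(N,r)$ be the infimum for ZD alliances, in either model.

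**ZD alliances.** Payoffs are affine in $x$, so a ZD player's probability of cooperating is affine in the previous actions. By induction on the round, his expected action against a constant profile $b$ is affine in $b$. Therefore

$$a_i(b)=\alpha_i+\sum_{l\in O}\beta_{il}b_l .$$

Since $a_i$ takes values in $[0,1]$, we have $\sum_l|\beta_{il}|\le1$. The coefficient of $b_j$ in row $j$ of (4) must vanish, so $\sum_{i\in S}w_{ji}\beta_{ij}=\lambda$. Summing over $j\in T$ and using $0\le w_{ji}\le 1$ gives

$$k\ge\lambda m. \tag{7}$$

The same proof applies whenever the cooperation probabilities are affine in the whole history of actions.

This bound is sharp up to rounding. For later use, take any $\mu\in[\lambda,n]$ and put $\nu=\lceil\mu\rceil$. Give each target $j$ his own group, containing $\nu$ private colluders who cooperate with probability $(\mu/\nu)x_j$. Fill the remaining seats with $n-\nu$ colluders who belong to all $m$ groups, start by defecting, and always repeat their last move. In the long run, the co-players of $j$ contribute $\mu$ times as much as he does. For $\mu=\lambda$ this pins his payoff at $1$. Moreover $k/m\to\nu$ as $m\to\infty$.

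These are ZD strategies. The fillers have zero columns. The nonzero eigenvalues of $W$ are those of

$$\sum_l \frac{h_lh_l^\top}{d_l}=(\nu+1)\mathbf I+\frac{n-\nu}m\,\mathbf 1\mathbf 1^\top,$$

so they lie in $\{\nu+1,N\}$. If $\nu\ne\lambda$, then $M$ is invertible and every affine function of $x$ is a combination of payoffs and $\mathbf 1$. If $\nu=\lambda$, a private colluder has the column $x_j-x_i=u^i-u^j$. Hence

$$\lambda\le\kappa_{\rm ZD}\le\lceil\lambda\rceil. \tag{8}$$

**Arbitrary coalitions.** We derive three lower bounds from (3).

The first shows the role of population structure. Put $\theta=0$ in model I and $\theta=1$ in model G. Then $w_{jl}=f_j\cdot g_l$, where $f_j=d_j^{-\theta}h_j$ and $g_l=d_l^{\theta-1}h_l$. Note that $f_j\cdot g_j=\|f_j\|_2\|g_j\|_2=1$. With $z=\sum_{j\in T}y_jf_j$, inequality (3) implies

$$\sum_{j\in T}\Big|\frac Nr y_j-z\cdot g_j\Big|\le\sum_{i\in S}|z\cdot g_i|. \tag{9}$$

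If $z=0$, this forces $y=0$. So the vectors $f_j$, $j\in T$, form a basis of their span, which also contains the $g_j$, $j\in T$. Let $f_j^*$ be the dual basis in this span, so that $y_j=z\cdot f_j^*$. Averaging (9) over a standard Gaussian vector $z$ in the span gives

$$\sum_{j\in T}\Big\|\frac Nrf_j^*-g_j\Big\|_2\le\sum_{i\in S}\|g_i\|_2 .$$

The $j$th vector on the left has inner product $\lambda$ with $f_j$, so its length is at least $\lambda\|g_j\|_2$. We obtain a square-root law:

$$\sum_{i\in S}d_i^{\,\theta-1/2}\ \ge\ \lambda\sum_{j\in T}d_j^{\,\theta-1/2}. \tag{10}$$

If all $d_j$ are equal, as on a lattice, every coalition therefore obeys the ZD bound (7). At most a fraction $r/N$ of such a population can be pinned.

The second bound does not involve the $d_j$. Let the entries of $y$ be independent uniform signs $\varepsilon_j$. The left side of (3) is at least $-\sum_{l\in T}\varepsilon_l(y^\top M_{TT})_l$, whose expectation is $\lambda m$.

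For the right side we use the mean central limit theorem [18]. If the $X_j$ are independent and centered, with total variance $\sigma^2$, then the Wasserstein distance between $\sum_j X_j$ and $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_j\mathbb E|X_j|^3$. For $X_j=\varepsilon_jw_{ji}$ this is at most $1$, so

$$\lambda m\le\sum_{i\in S}\mathbb E\Big|\sum_{j\in T}\varepsilon_jw_{ji}\Big|\le k+\sqrt{\frac2\pi}\sum_{i\in S}\Big(\sum_{j\in T}w_{ji}^2\Big)^{1/2}.$$

In model I each inner sum is at most $n$. In model G the inner sums total at most $mn$, and we apply the Cauchy–Schwarz inequality. With $\rho=k/m$, this gives

$$\lambda\le\rho+\rho\sqrt{2n/\pi}\quad\text{(model I)}, \tag{11a}$$

$$\lambda\le\rho+\sqrt{2n\rho/\pi}\quad\text{(model G)}. \tag{11b}$$

The third bound counts dimensions. The vectors $y$ with $y^\top M_{TS}=0$ form a space of dimension at least $m-k$. By (3), they all satisfy $y^\top W_{TT}=(N/r)y^\top$. The matrix $W_{TT}$ is similar to the Gram matrix of the unit vectors $h_j/\sqrt{d_j}$, so its eigenvalues are nonnegative and sum to $m$. Thus $(m-k)N/r\le m$, that is,

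$$\rho\ge1-\frac rN. \tag{12}$$

**An example that beats the ZD bound.** In model G, take seven targets and one colluder for each of the $127$ nonempty subsets $B\subseteq T$. The group of target $j$ consists of $j$ and the $64$ colluders with $j\in B$. Thus $N=65$, and we set $r=65/21$, so that $\lambda=20$.

Colluder $B$ cooperates exactly when $B$ differs in at most three elements from the set of targets who have just cooperated. Whatever the other six targets did, the number of cooperating colluders in the group of $j$ is

$$\binom60+\binom61+\binom62+x_j\binom63=22+20x_j .$$

By Eq. (1), every target is pinned at $43/21$. By (7), a ZD alliance needs at least $140$ members to pin seven players at these values of $N$ and $r$, in any population.

**Asymptotically optimal coalitions.** We build populations from an $m\times k$ matrix $A$ of zeros and ones. Every outsider will be a target. Define

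$$\gamma(A)=\min_{\|y\|_1=1}\|y^\top A\|_1 .$$

In model G, each target $j$ forms one group with the colluders $i$ for which $A_{ji}=1$. Then $M_{TS}=A$ and $M_{TT}=-\lambda\mathbf I$, so (3) becomes

$$\gamma(A)\ge\lambda. \tag{13}$$

In model I, each colluder $i$ forms one group with the targets $j$ for which $A_{ji}=1$. Then $M_{TS}=A$ and $M_{TT}=AA^\top D^{-1}-(N/r)\mathbf I$, where $D$ is the diagonal matrix of row sums of $A$. Let $\eta$ be the largest column sum of $A$ divided by its smallest row sum. Since $\|y^\top AA^\top D^{-1}\|_1\le\eta\|y^\top A\|_1$, condition (3) holds if

$$(1-\eta)\,\gamma(A)\ge N/r. \tag{14}$$

Fix a density $q\in\{\frac12,\frac13,\dots\}$ and let $N\to\infty$. Appendices A and B prove that, with probability tending to one,

$$\gamma(A)\ge(1-o(1))\,k\sqrt{\frac{2q(1-q)}{\pi m}} \tag{15}$$

for each of the following random matrices:

- **(a)** $m=n/q$ and $k/m\to\infty$. The columns are independent and uniform among those with $n$ ones.
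- **(b)** $k=n/q$, $m\to\infty$ and $m/k\to0$. The rows are independent and uniform among those with $n$ ones.

Allow $r$ to depend on $N$, and put

$$\Lambda=\frac{\sqrt{\pi N/2}}r,\qquad\text{so that}\qquad \Lambda\sqrt{2n/\pi}\sim\frac Nr .$$

***Case 1.*** Consider model I with $r=o(\sqrt N)$, which includes every fixed $r$. Here $\Lambda\to\infty$, and (11a) gives $\kappa_{\rm I}\ge(1-o(1))\Lambda$.

Fix $\delta>0$ and use matrix (a) with $k=\lceil(1+\delta)\Lambda m/\sqrt{1-q}\,\rceil$. Each group consists of one colluder and $N-1$ random targets, so no two colluders ever meet. By (15),

$$\gamma(A)\ge(1-o(1))\frac km\sqrt{\frac{2n(1-q)}\pi}\ge(1+\delta-o(1))\frac Nr .$$

Each row sum is binomial with mean $kq$. By Chernoff's bound, all row sums are at least $kq/2$, except with probability at most $me^{-kq/8}\to0$. Then $\eta\le2m/k\to0$, and (14) holds. Letting $\delta$ and $q$ tend to zero after $N\to\infty$ gives $\kappa_{\rm I}\sim\Lambda$.

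***Case 2.*** Consider model G with $r\to\infty$ and $r=o(\sqrt N)$. Here $\Lambda^2=o(\lambda)$. So if $\rho\le\Lambda^2$, then (11b) gives

$$\rho\ge\frac{\pi(\lambda-\rho)^2}{2n}\ge(1-o(1))\Lambda^2 .$$

For the construction, fix $\delta>0$ and use matrix (b) with $m=\lfloor(1-q)k/((1+\delta)\Lambda^2)\rfloor$. This $m$ has order $r^2$, so $m\to\infty$ and $m/k\to0$. Each group consists of one target and $N-1$ random colluders, and we delete any colluder who is in no group. By (15),

$$\gamma(A)\ge(1-o(1))\sqrt{\frac{2(1-q)nk}{\pi m}}\ge(\sqrt{1+\delta}-o(1))\frac Nr .$$

Thus (13) holds. Letting $\delta$ and $q$ tend to zero gives $\kappa_{\rm G}\sim\Lambda^2$.

***Case 3.*** Consider either model with $r/\sqrt N\to\infty$ and $r=o(N)$. By (12), $\rho\ge1-o(1)$.

For the construction we use Theorem 9 of Ref. [19]. For each sufficiently small fixed $\delta>0$ there is $c_\delta>0$ with the following property. If $\Gamma$ is a $k\times\ell$ matrix of independent uniform signs and $k=\lceil(1+\delta)\ell\rceil$, then with probability tending to one as $\ell\to\infty$,

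$$\|\Gamma v\|_1\ge c_\delta k\|v\|_2\qquad\text{for all }v\in\mathbb R^\ell .$$

Take $m=\lfloor n/3\rfloor$, $\ell=m+1$ and $A_{ji}=(1+\Gamma_{ij}\Gamma_{i\ell})/2$. For $v=(y,\sum_jy_j)$,

$$\|y^\top A\|_1=\tfrac12\|\Gamma v\|_1\ge\tfrac12c_\delta k\|y\|_2\ge\tfrac12c_\delta\sqrt m\,\|y\|_1 .$$

The entries of $A$ are independent fair bits. With probability tending to one, all column sums are $(1+o(1))m/2$ and all row sums are $(1+o(1))k/2$, so $\eta\to1/(1+\delta)$. Since $N/r=o(\sqrt m)$, both (13) and (14) hold for large $N$.

The resulting groups have fewer than $N$ members. Take $L$ disjoint copies of the construction, and fill all empty seats from one common pool of at most $n$ extra colluders. This preserves the weights (2) between the original players and only adds terms to the right side of (3). All $Lm$ targets are therefore pinned by at most $Lk+n$ colluders. Letting $L\to\infty$, then $N\to\infty$, then $\delta\to0$ shows that $\kappa_{\rm I}$ and $\kappa_{\rm G}$ tend to $1$.

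In summary, as $N\to\infty$, the infimum over populations of the number of colluders per pinned player satisfies

$$\boxed{\begin{aligned}
\kappa_{\rm ZD}&\sim N/r &&\text{if } r\ll N,\\
\kappa_{\rm I}&\sim\sqrt{\pi N/2}\,/\,r &&\text{if } r\ll\sqrt N,\\
\kappa_{\rm G}&\sim\pi N/(2r^2) &&\text{if } 1\ll r\ll\sqrt N,\\
\kappa_{\rm I},\ \kappa_{\rm G}&\to1 &&\text{if } \sqrt N\ll r\ll N.
\end{aligned}} \tag{16}$$

By (7) and (10), going below $N/r-1$ requires both nonlinear strategies and unequal numbers of group memberships.

### B. Extortion Strategies

We now ask whether a similar saving is possible when each target is to be extorted. Let $P_j=\sum_lw_{jl}x_l$. This is the sum of the pots of $j$'s groups in model I, and their mean in model G. These pots create a surplus $(r-1)P_j$ over mutual defection. Player $j$ receives $u^j-1$ of it, and his co-players receive the rest.

For $\chi\ge1$, say that the coalition *$\chi$-extorts* each target if, against every behavior of the outsiders,

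$$(r-1)P_j-(u^j-1)=\chi n\,(u^j-1),\qquad j\in T, \tag{17}$$

holds in the long run. By this we mean that the expected difference of the two sides has time average tending to zero. Each of the other $n$ seats in $j$'s groups then earns, on average, $\chi$ times his surplus.

Substituting Eq. (1) turns (17) into the long-run relation

$$\sum_{l\ne j}w_{jl}x_l=\mu x_j,\qquad\text{where}\quad\frac1{1+\mu}=\frac rN-\frac{r-1}{1+\chi n}. \tag{18}$$

Here $\lambda<\mu\le n$.

Let target $j$ always cooperate while all other outsiders always defect. Let $a$ be a limit point of the colluders' expected average actions, and put $C_j=\{i\in S:w_{ji}a_i>0\}$. Each term $w_{ji}a_i$ is at most $1$, so (18) gives $|C_j|\ge\lceil\mu\rceil$.

For any other target $j'$, the right side of (18) is zero in this play. Hence $w_{j'i}=0$ for all $i\in C_j$. Since $w_{j'i}>0$ for all $i\in C_{j'}$, the sets $C_j$ are pairwise disjoint, and

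$$k\ge\lceil\mu\rceil\,m. \tag{19}$$

The ZD alliance constructed before Eq. (8) enforces (18) with $k/m\to\lceil\mu\rceil$. Thus, in both models and for all $1<r<N$ and $\chi\ge1$, **the infimum of the number of colluders per extorted player is exactly $\lceil\mu\rceil$, and it is the same for ZD alliances.**

The same argument with $\mu=\lambda$ gives the infimum $\lceil\lambda\rceil$ for pinning every target at the mutual-defection payoff $1$. In both problems a defecting target must receive nothing, so a colluder who rewards one target cannot share a group with another.

## IV. Conclusion and Discussions

ZD alliances can greatly understate what a coalition is able to control. Large groups do restrain pinning, as Pan *et al.* observed. However, for fixed $r$ and one token per player, the protection guaranteed across all populations grows only as $\sqrt N$. Within the ranges of Eq. (16), a larger multiplication factor makes individual pinning cheaper.

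The saving depends on information from outside a player's own group. Suppose that, in the population of Case 1, each colluder sees only his own group. Switch the targets' constant actions from defection to cooperation one at a time. When $j$ switches, only colluders with $A_{ji}=1$ can react, so by (4) the sum $\sum_ia_i$ rises by exactly $\lambda$. After $m$ switches we obtain $k\ge\lambda m$ again. In particular, strategies based on the number of cooperators in one's own group, as in Ref. [2], cannot produce the effect in that population.

The saving concerns the number of colluders and does not imply that they profit. By Eq. (6), the targets are pinned at $(1+r)/2$ in model G, and at values of order $\sqrt N$ in Case 1.

The same strategies can promote cooperation. If a strategy that pins at a factor $r'$ is used when the true factor is $r>r'$, then by Eq. (1) each target earns a constant plus $r/r'-1$ times his own frequency of cooperation. Taking $r'/r\to1$, coalitions of the asymptotic sizes in Cases 1–3 make full cooperation optimal for every target, whatever the other targets do.

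We have not determined the asymptotic values of $\kappa_{\rm I}$ and $\kappa_{\rm G}$ when $r$ is comparable to $\sqrt N$ or to $N$, nor the leading constant of $\kappa_{\rm G}$ for fixed $r$. It also remains open how much a colluder must know about other groups to retain the saving.

## Appendix A: The mean of one random column

Let $\xi\in\{0,1\}^m$ have independent entries with fixed mean $q$. Put $\omega=q(1-q)$ and $F(y)=\mathbb E|\xi\cdot y|$.

If $\xi'$ is an independent copy, then $\xi-\xi'$ is distributed as $(\varepsilon_j\tau_j)_j$, where the $\varepsilon_j$ are uniform signs, the $\tau_j$ are bits with mean $2\omega$, and all are independent. Jensen's inequality in $\tau$ gives

$$2F(y)\ge\mathbb E|(\xi-\xi')\cdot y|\ge2\omega\,\mathbb E|\varepsilon\cdot y| .$$

Khintchine's inequality $\mathbb E|\varepsilon\cdot y|\ge\|y\|_2/\sqrt3$ then yields

$$F(y)\ge\tfrac12\omega\|y\|_2. \tag{A1}$$

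To obtain the sharp constant, choose signs $s_j$ with $s_jy_j=|y_j|$. For a fixed $K>0$, put

$$\sigma=\sqrt{m\omega},\qquad Z=\frac1\sigma\sum_js_j(\xi_j-q),\qquad\psi(z)=\tanh(Kz).$$

Changing $\xi_j$ from $0$ to $1$ moves $Z$ by $s_j/\sigma$. Since $\psi''$ is bounded,

$$\operatorname{Cov}(\psi(Z),\xi_j)=\frac{\omega s_j}\sigma\big(\mathbb E\psi'(Z)+O_K(1/\sigma)\big)$$

uniformly in $j$. Multiplying by $y_j$, summing, and using $|\psi|\le1$, we get

$$(1+|\mathbb E\psi(Z)|)\,F(y)\ge\operatorname{Cov}(\psi(Z),\xi\cdot y)\ge\sqrt{\frac\omega m}\,\big(\mathbb E\psi'(Z)-O_K(1/\sigma)\big)\|y\|_1 .$$

As $m\to\infty$, Lyapunov's central limit theorem shows that $Z$ converges in distribution to a standard normal variable $\zeta$, for every sequence of sign choices. Therefore, uniformly in the signs, $\mathbb E\psi(Z)\to0$ and $\mathbb E\psi'(Z)\to\mathbb E\psi'(\zeta)=\mathbb E[\zeta\psi(\zeta)]$. The last quantity tends to $\mathbb E|\zeta|=\sqrt{2/\pi}$ as $K\to\infty$. Thus, uniformly in $y$,

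$$F(y)\ge(1-o(1))\sqrt{\frac{2\omega}{\pi m}}\,\|y\|_1. \tag{A2}$$

## Appendix B: Uniform estimates for the random matrices

By (A1) and (A2), inequality (15) follows once we show that, with probability tending to one,

$$\|y^\top A\|_1\ge(1-o(1))\,kF(y)-o(k)\|y\|_2\qquad\text{for all }y. \tag{B1}$$

We use the contraction principle [20]: for bounded $U\subset\mathbb R^k$ and independent uniform signs $\varepsilon_i$,

$$\mathbb E\sup_{v\in U}\sum_i\varepsilon_i|v_i|\le\mathbb E\sup_{v\in U}\sum_i\varepsilon_iv_i .$$

For independent bounded random vectors $X_1,\dots,X_k$, symmetrization and this principle give

$$\begin{aligned}
\mathbb E\sup_{\|y\|_2\le1}\sum_i\big(\mathbb E|X_i\cdot y|-|X_i\cdot y|\big)
&\le2\,\mathbb E\sup_{\|y\|_2\le1}\sum_i\varepsilon_i|X_i\cdot y|\\
&\le2\,\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|_2\le2\Big(\sum_i\mathbb E\|X_i\|_2^2\Big)^{1/2}.
\end{aligned} \tag{B2}$$

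The supremum on the left is nonnegative. If the right side is $o(k)$, Markov's inequality makes this supremum $o(k)$ with probability tending to one.

***Matrix (a).*** The columns are independent, and the right side of (B2) is $2\sqrt{kn}=o(k)$. It remains to compare $F(y)$ with $\tilde F(y)=\mathbb E|X\cdot y|$, where $X$ is one column.

Generate $X$ from $\xi$ by adding or removing $\Delta=|n-\sum_j\xi_j|$ ones uniformly at random. Since $n=mq$, we have $\mathbb E\Delta\le\sqrt n$. By symmetry, given $\Delta$, the changed positions form a uniform set $J$ of that size.

Let $\bar y$ be the mean entry of $y$. Given $\Delta$, the sum $\sum_{j\in J}y_j$ has mean $\Delta\bar y$ and variance at most $\Delta\|y\|_2^2/m$. Hence

$$F(y)\le\tilde F(y)+\sqrt n\,|\bar y|+n^{1/4}m^{-1/2}\|y\|_2 .$$

Because $\tilde F(y)\ge|\mathbb E(X\cdot y)|=n|\bar y|$, the second term is at most $\tilde F(y)/\sqrt n$. The third is $o(1)\|y\|_2$. Together with (B2), this proves (B1).

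***Matrix (b).*** Start with an $m\times k$ matrix $A'$ of independent bits with mean $q$. Its columns are distributed as $\xi$, and the right side of (B2) is $2\sqrt{kmq}=2\sqrt{mn}=o(k)$. So $A'$ satisfies (B1).

Obtain $A$ by adding or removing ones uniformly at random in each row until the row has $n$ ones. Let $\Delta_j$ be the number of changes in row $j$. Then $\mathbb E\Delta_j^2=k\omega\le n$, and

$$\|y^\top(A-A')\|_1\le\sum_j\Delta_j|y_j|\le\Big(\sum_j\Delta_j^2\Big)^{1/2}\|y\|_2 .$$

The coefficient of $\|y\|_2$ has expectation at most $\sqrt{mn}=o(k)$. By Markov's inequality, $A$ also satisfies (B1). This completes the proof of (15).
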